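\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\W}{\widetilde{W}^{a,b}_2}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cpc}{cap}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\keywords{generalized Wasserstein distance, barycenter, consistency, universality}
\subjclass[2020]{49Q22, 49K40, 90C31}

\begin{document}
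\title[Dependence of generalized Wasserstein barycenters]{Generalized Wasserstein barycenters can depend arbitrarily on the penalty and on the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we prove a converse to the existence and consistency theorems of Chung and Trinh for generalized Wasserstein barycenters. Fix three weights smaller than $1/2$ and a compact interval of total variation penalties $a>0$. Consider any upper semicontinuous map from pairs $(t,a)$ to nonempty compact convex subsets of the Hilbert cube. Up to a fixed affine embedding and a translation depending only on $a$, it is the barycenter map of three singular measures in the plane, of which two are fixed and one is Lipschitz in $t$ for the total variation norm. It follows that the barycenter of three fixed measures can be unique and trace, in this sense, any continuous curve as $a$ varies, and that consistency can be arbitrarily slow. We then show that three measures and two dimensions are needed. For two measures, or on the line, the largest mass that a barycenter gives to a point is $1$-Lipschitz in total variation among data with the same union of supports, and for rational weights it has bounded variation in $a$.
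\end{abstract}
\maketitle

\section{Introduction}
Barycenters in Wasserstein spaces were introduced by Agueh and Carlier in 2011 \cite{AC}. In 2014, Piccoli and Rossi \cite{PR} extended the Wasserstein distance to measures of different masses by allowing mass to be created and destroyed at a price $a$ per unit. Chung and Trinh \cite{CT} studied barycenters for this distance. They proved existence and consistency, and gave an example in which the barycenters form a segment. We ask whether anything more can be said about the way these barycenters vary. We begin with the definitions.

Let $X$ be a locally compact Polish metric space and let $\cM(X)$ be the set of finite nonnegative Borel measures on $X$. We write $|\cdot|$ for the total variation norm. For $a,b>0$ put
$$\W(\mu,\nu)^2:=\inf\left\{a|\mu-\widetilde\mu|+a|\nu-\widetilde\nu|+b^2W_2^2(\widetilde\mu,\widetilde\nu)\right\},$$
where $\widetilde\mu,\widetilde\nu$ have equal masses and finite second moments, and $W_2^2$ is the least integral of the squared distance over their couplings. We fix $b$ and positive weights $\lambda_1,\dots,\lambda_k$ with sum $1$. Given compactly supported measures $\bmu=(\mu_1,\dots,\mu_k)$, let $K:=\bigcup_i\supp(\mu_i)$. The barycenter problem of \cite{CT} is
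$$(B)\qquad \inf_{\supp(\beta)\subset K}J(\beta),\qquad J(\beta):=\sum_{i=1}^k\lambda_i\W(\mu_i,\beta)^2 .$$
We denote its set of solutions by $BC^a(\bmu)$. This set is nonempty, convex and weakly compact. For fixed $K$, the map $(a,\bmu)\mapsto BC^a(\bmu)$ has closed graph; see \cite[Theorems 4.2 and 4.5]{CT} and Lemma \ref{L-Berge} below.

Our main result is that, already for three measures in the plane, every behavior compatible with these properties occurs. Let $Q:=[0,1]^{\N}$ be the Hilbert cube, with coordinates indexed by $j\geq1$. We call a map $\Gamma$ from a metric space to the subsets of $Q$ \emph{admissible} if its values are nonempty and convex and its graph is closed. Equivalently, $\Gamma$ is upper semicontinuous with nonempty compact convex values.

\begin{thm}\label{T-main}
Let $k=3$, let $\lambda_1,\lambda_2,\lambda_3<1/2$, and let $I=[a_0,a_1]$ with $0<a_0<a_1<\infty$. There exist compactly supported $\mu_2,\mu_3\in\cM(\R^2)$, a countable compact set $K_1\subset\R^2$, points $z_1,z_2,\ldots\in\R^2$, an affine map $\Lambda:Q\to\cM(\R^2)$ and a map $\omega:I\to\cM(\R^2)$ with the following properties.
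\begin{enumerate}
\item The maps $\Lambda$ and $\omega$ are continuous in total variation, and
$$\big(\omega(a)+\Lambda(x)\big)(\{z_j\})=2^{-j-2}x_j\qquad(a\in I,\ x\in Q,\ j\geq1).$$
\item For every metric space $(T,d_T)$ and every admissible map $\Gamma$ on $T\times I$, there are measures $\mu_1^t$, $t\in T$, with $\supp(\mu_1^t)=K_1$ and $|\mu_1^t-\mu_1^{t'}|\leq 2d_T(t,t')$, such that
$$BC^a(\mu_1^t,\mu_2,\mu_3)=\omega(a)+\Lambda\big(\Gamma(t,a)\big)\qquad\text{for all }(t,a)\in T\times I.$$
This is also the set of minimizers of $J$ over all of $\cM(\R^2)$.
\end{enumerate}
\end{thm}

The last sentence of the theorem shows that the support constraint in $(B)$ is not the cause of this behavior. We list some consequences. In the first two the measures are fixed and only the penalty moves.

\begin{cor}\label{C-main}
In the setting of Theorem \ref{T-main}, the following hold.
\begin{enumerate}
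\item For every continuous $f:I\to Q$ there is $\mu_1$ such that, for each $a\in I$, the triple $(\mu_1,\mu_2,\mu_3)$ has a unique barycenter $\beta_a$, and $\beta_a(\{z_j\})=2^{-j-2}f_j(a)$ for all $j$.
\item For every $F_\sigma$ set $F\subset I$ there is $\mu_1$ such that, for $a\in I$, the triple $(\mu_1,\mu_2,\mu_3)$ has more than one barycenter exactly when $a\in F$.
\item Let $a\in I$, and let $\varpi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varpi(0+)=0$. There are measures $\mu_1^n,\mu_1$ with support $K_1$ and $|\mu_1^n-\mu_1|\to0$ such that $(\mu_1^n,\mu_2,\mu_3)$ and $(\mu_1,\mu_2,\mu_3)$ have unique barycenters $\beta^n$ and $\beta$, and
$$\W(\beta^n,\beta)>n\,\varpi(|\mu_1^n-\mu_1|)\qquad\text{for all }n.$$
\item Let $a\in I$. Every nonempty metrizable compact convex subset of a Hausdorff locally convex space is affinely homeomorphic to $BC^a(\mu_1,\mu_2,\mu_3)$ for some $\mu_1$.
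\end{enumerate}
\end{cor}

By (1), the mass of one atom of the unique barycenter can be a nowhere differentiable function of the penalty, and the masses of two atoms can trace a Peano curve. By (3), no rate can be added to \cite[Theorem 4.5]{CT}, even with a constant depending on the limit. This remains so when the barycenters are unique, the supports do not move, and the data converge in total variation.

In the second part of the paper we show that the number of measures and the dimension in Theorem \ref{T-main} are the smallest possible. For $z\in K$ put
$$M_z(a,\bmu):=\max\{\beta(\{z\}):\beta\in BC^a(\bmu)\}.$$
By Theorem \ref{T-main}, for three measures in the plane $M_{z_1}$ can be any upper semicontinuous function of $(t,a)$ with values in $[0,1/8]$.

\begin{thm}\label{T-tame}
Suppose that $k=2$ or that $X=\R$. Let $z\in K$.
\begin{enumerate}
\item If $\bmu$ and $\bmu'$ have the same union of supports $K$, then for every $a>0$,
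$$|M_z(a,\bmu)-M_z(a,\bmu')|\leq\sum_{i=1}^k|\mu_i-\mu_i'|.$$
\item If $q\geq1$ and $q\lambda_1,\dots,q\lambda_k$ are integers, then the variation of $a\mapsto M_z(a,\bmu)$ over $(0,\infty)$ is at most $q\sum_i\lambda_i|\mu_i|$.
\end{enumerate}
\end{thm}

The dependence on the parameter has been studied in several related models. For partial transport between two measures, Caffarelli and McCann \cite{CM} proved that the active regions grow with the transported mass. Kitagawa and Pass \cite{KP} found that this can fail for more measures and for their partial barycenters. For finitely supported measures, Heinemann, Klatt and Munk \cite{HKM} located the supports of the minimizers of $J$ and described the regimes of small and large penalty. For Hellinger--Kantorovich barycenters, Bonafini, Minevich and Schmitzer \cite{BMS} observed atoms that disappear and reappear as the length scale changes. Concerning dependence on the data, Carlier, Delalande and M\'erigot \cite{CDM} proved H\"older stability of classical barycenters under regularity assumptions on the densities, and \cite{HHKSM} gives statistical bounds for generalized barycenters on finite spaces. We know of no earlier result that realizes a prescribed path or a prescribed barycenter map.

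Our construction borrows from three sources. De Loera and Onn \cite{DO} showed that three-way transportation problems encode all linear programs, and Borgwardt and Patterson \cite{BP} encoded three-dimensional matching in sparse classical barycenters of three planar measures. Encoding constraints by projections in three directions is familiar from discrete tomography \cite{GGP}. Finally, Komiya \cite{Ko} proved a converse to Berge's maximum theorem in which the objective function may be chosen freely. Here the functional is prescribed, and the main task is to make three fixed measures pass the value of $a$ to an infinite system of linear inequalities. The proof of Theorem \ref{T-tame} uses the classical conformal decompositions of flows and of potential differences \cite{Ro}, in the spirit of the sensitivity theory of Granot and Veinott \cite{GV}.

Section 2 collects basic facts and an optimality criterion. Section 3 contains the construction and the proofs of Theorem \ref{T-main} and Corollary \ref{C-main}. Theorem \ref{T-tame} is proved in Section 4.

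\section{Preliminaries}
We use the following known result.

\begin{proposition}[{\cite[Proposition 1]{PR}, \cite[Proposition 2.3]{CT}}]\label{P-sub}
The function $\W$ is a metric on $\cM(X)$. The infimum defining it is attained by a pair with $\widetilde\mu\leq\mu$ and $\widetilde\nu\leq\nu$.
\end{proposition}

The next lemma repeats the argument of \cite[Theorems 4.2 and 4.5]{CT} with $a$ allowed to vary.

\begin{lem}\label{L-Berge}
Let $K\subset X$ be compact. For $a>0$ and $\bmu\in\cM(K)^k$, the set of minimizers of $J$ on $\cM(K)$ is nonempty, convex and weakly compact. As a function of $(a,\bmu)$ it has closed graph for weak convergence.
\end{lem}
\begin{proof}
On $\cM(K)$, weak convergence implies convergence in $\W$, as one sees by rescaling the masses to be equal. By Proposition \ref{P-sub}, $\W(\mu,\nu)^2$ is $(|\mu|+|\nu|)$-Lipschitz in $a$. So $J$ is jointly continuous in $(a,\bmu,\beta)$. Averaging couplings shows that it is convex in $\beta$. With $m=\sum_i\lambda_i|\mu_i|$ we have $J(\beta)\geq a(|\beta|-m)$ and $J(0)=am$. Hence the minimization takes place in the weakly compact set $\{|\beta|\leq2m\}$, and the assertions follow.
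\end{proof}

Now let $X=\R^2$ and $b=1$, and let $\mu_i$ be concentrated on a bounded Borel set $S_i$. We add to $S_i$ an isolated point $*$, which stands for created mass, and we put
$$c(z,x):=|z-x|^2\quad(x\in S_i),\qquad c(z,*):=a.$$
Let $\pi$ be a finite nonnegative measure on $\R^2\times\prod_i(S_i\cup\{*\})$, with variables $(z,x_1,\dots,x_k)$. We denote its $z$-marginal by $\pi_0$, and the restriction to $S_i$ of its $x_i$-marginal by $\pi_i$. We call $\pi$ a \emph{plan} if $\pi_i\leq\mu_i$ for $i=1,\dots,k$. The following is the usual complementary slackness criterion; compare \cite[Lemma 4.6]{CT}.

\begin{lem}\label{L-slack}
Let $u_i:S_i\to(-\infty,a]$ be bounded Borel functions, put $u_i(*):=0$, and suppose that
$$R(z,x_1,\dots,x_k):=\sum_{i=1}^k\lambda_i\big(c(z,x_i)-u_i(x_i)\big)\geq0$$
everywhere. Call a plan $\pi$ \emph{calibrated} if it is concentrated on $\{R=0\}$ and $\pi_i=\mu_i$ on $\{x\in S_i:u_i(x)<a\}$ for every $i$. If a calibrated plan exists, then the minimizers of $J$ on $\cM(\R^2)$ are exactly the measures $\pi_0$ with $\pi$ calibrated.
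\end{lem}
\begin{proof}
Define the cost of a plan to be $\sum_i\lambda_i\big(a|\mu_i-\pi_i|+\int c(z,x_i)\,d\pi\big)$. The part of $\pi$ where $x_i\neq*$ couples $\pi_i$ with a submeasure of $\pi_0$, so the cost is at least $J(\pi_0)$. Conversely, let $\beta\in\cM(\R^2)$. Take optimal pairs $\widetilde\beta_i\leq\beta$, $\widetilde\mu_i\leq\mu_i$ from Proposition \ref{P-sub}, and add $(\beta-\widetilde\beta_i)\otimes\delta_*$ to an optimal coupling of the $i$-th pair. Gluing these $k$ measures along their common marginal $\beta$ gives a plan with $\pi_0=\beta$ and cost $J(\beta)$. So the minimizers of $J$ are the $z$-marginals of the plans of least cost. The cost of a plan equals
$$\sum_i\lambda_i\int u_i\,d\mu_i+\sum_i\lambda_i\int(a-u_i)\,d(\mu_i-\pi_i)+\int R\,d\pi .$$
The last two terms are nonnegative, and both vanish exactly when $\pi$ is calibrated.
\end{proof}

\section{Barycenters of three measures in the plane}
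We fix the weights and the interval $I$ as in Theorem \ref{T-main}. After a dilation of the plane we may take $b=1$. For $a\in I$ put
$$s(a):=\frac{a_1-a}{a_1-a_0}\in[0,1].$$
We first describe $\Gamma(t,a)$ by capacity constraints on a graph. We then place the graph in the plane. Its vertices become atoms of $\mu_2$ and $\mu_3$, and its capacities become atoms of $\mu_1^t$.

For $1\leq j\leq n$ let $Z_{j,n}$ be a cycle of length $6(n+4)$, and consider the disjoint union of all these cycles. The vertices and edges of $Z_{j,n}$ are said to have \emph{level} $n$. Along each cycle we assign the vertices alternately to two sets $V_2$ and $V_3$. The letters $v$ and $w$ always denote vertices of $V_2$ and $V_3$ respectively. We number the edges of each cycle consecutively and call them \emph{even} or \emph{odd} accordingly. An edge whose number is divisible by $3$ is a \emph{port}. No two ports share a vertex, and $Z_{j,n}$ has $n+4$ ports of each parity.

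A \emph{loading} is a nonnegative function $\varphi$ on the edges such that, at every vertex of level $n$, the values on the two incident edges add up to $2^{-n}$. Equivalently, there are $y_{j,n}\in[0,1]$ such that
\begin{equation}\label{E-loading}
\varphi=2^{-n}y_{j,n}\ \text{ on even edges of }Z_{j,n},\qquad \varphi=2^{-n}(1-y_{j,n})\ \text{ on odd edges of }Z_{j,n}.
\end{equation}

Choose nonzero vectors $\ell_n\in\Z^n\cap[-n,n]^n$, $n\geq1$, so that every nonzero finitely supported integer sequence occurs infinitely often among them, after padding with zeros. We partition the edges into \emph{groups} as follows.
\begin{itemize}
\item For each $j\leq n$ there are two \emph{link groups}. One consists of an even port of $Z_{j,n}$ and two odd ports of $Z_{j,n+1}$. The other is formed in the same way with the parities exchanged.
\item The $n$-th \emph{test group} contains, for each $j\leq n$, exactly $|\ell_{n,j}|$ ports of $Z_{j,n}$. They are even if $\ell_{n,j}>0$ and odd if $\ell_{n,j}<0$.
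\item For $j=1,2$, the group $g_j$ consists of one even port of $Z_{j,j}$.
\item Every remaining edge is a group by itself.
\end{itemize}
The first three items use at most $3+n+1$ ports of each parity from $Z_{j,n}$, so such a partition exists. It does not depend on $\Gamma$. We write $\varphi(g):=\sum_{e\in g}\varphi(e)$.

Now let $\Gamma$ be admissible on $T\times I$. For $t\in T$ and a finitely supported sequence $\ell$, we define
\begin{gather*}
G(t):=\{(s(a),s(a)^2,x_1,x_2,\dots):a\in I,\ x\in\Gamma(t,a)\}\subset Q,\\
H_\ell(t):=\max_{y\in G(t)}\ell\cdot y,\qquad H^n(t):=\sup_{t'\in T}\big\{H_{\ell_n}(t')-n\,d_T(t,t')\big\}.
\end{gather*}
Since the graph of $\Gamma$ is closed and $I\times Q$ is compact, $G(t)$ is compact and $H_\ell$ is bounded and upper semicontinuous. The function $H^n$ is $n$-Lipschitz and $H^n\geq H_{\ell_n}$. By upper semicontinuity, $H^n(t)\to H_\ell(t)$ as $n\to\infty$ along the indices with $\ell_n=\ell$.

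We give each group a capacity $\cpc_t(g)$. The two link groups indexed by $(j,n)$ have capacity $2^{-n}$. The $n$-th test group has capacity $2^{-n}(H^n(t)+L_n)$, where $L_n:=\sum_j\max\{-\ell_{n,j},0\}$; this number lies in $[0,2^{-n}n^2]$. Every other group is a single edge, of level $n$ say, and has capacity $2^{-n}$. The capacities are summable, and
\begin{equation}\label{E-Lip}
\sum_g|\cpc_t(g)-\cpc_{t'}(g)|\leq\sum_{n\geq1}n2^{-n}d_T(t,t')=2d_T(t,t').
\end{equation}

\begin{lem}\label{L-loadings}
Let $(t,a)\in T\times I$. A loading $\varphi$ satisfies
\begin{equation}\label{E-system}
\varphi(g_1)=\frac{s(a)}2,\qquad\varphi(g_2)\leq\frac{s(a)^2}4,\qquad\varphi(g)\leq\cpc_t(g)\quad(g\neq g_1,g_2)
\end{equation}
if and only if $y_{j,n}=y_j$ is independent of $n$ and $y\in\{s(a)\}\times\{s(a)^2\}\times\Gamma(t,a)$.
\end{lem}
\begin{proof}
The constraints for the groups in the last item of the list hold for every loading. On the two link groups indexed by $(j,n)$, the values of $\varphi$ are $2^{-n}\big(1\pm(y_{j,n}-y_{j,n+1})\big)$. So the link constraints say that $y_{j,n}=y_j$ is independent of $n$.

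The test constraints then read $\ell_n\cdot y\leq H^n(t)$ for all $n$. This is equivalent to $\ell\cdot y\leq H_\ell(t)$ for all finitely supported integer $\ell$, and hence, by scaling and approximation, for all finitely supported real $\ell$. By the Hahn--Banach theorem it says that $y$ lies in the closed convex hull of $G(t)$. Equivalently, $y$ is the mean of a probability measure on $G(t)$.

The two remaining constraints are $y_1=s(a)$ and $y_2\leq s(a)^2$. Under such a probability measure the first coordinate has variance $y_2-y_1^2\leq0$. Since $s$ is injective, the measure is concentrated on the compact convex set $\{s(a)\}\times\{s(a)^2\}\times\Gamma(t,a)$, which therefore contains $y$. Conversely, every point of this set belongs to $G(t)$ and satisfies all the constraints.
\end{proof}

Let $v_*\in V_2$ be the endpoint in $V_2$ of the port that forms $g_1$, and let $e_0$ be the other edge at $v_*$. It is not a port, so $g_0:=\{e_0\}$ is a group. The next lemma encodes the groups by sums of real labels, with a small deliberate error at $e_0$. The error makes $e_0$ slightly expensive, and this will produce the equality in \eqref{E-system}.

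\begin{lem}\label{L-labels}
For every $\tau\in(0,1)$ there are $\rho\in(0,\tau)$ and numbers $r_v,r_w,r_g\in(-\tau,\tau)$, indexed by $V_2$, $V_3$ and the groups, with the following properties.
\begin{enumerate}
\item Each of the three families consists of distinct numbers and tends to $0$. The differences $r_v-r_w$, where $vw$ is an edge, are distinct.
\item If $vw\in g$, then $r_g-r_v-r_w$ equals $0$ for $g\neq g_0$ and equals $\rho$ for $g=g_0$.
\item For all $g,v,w$,
$$(r_g-r_v-r_w)^2+\rho^2\mathbf 1_{g=g_1}-\rho^2\mathbf 1_{v=v_*}\geq0,$$
with equality if and only if $vw$ is an edge belonging to $g$.
\item Each of $r_{g_0}$ and $r_{g_1}$ is at distance more than $\sqrt\rho$ from every other $r_g$.
\end{enumerate}
\end{lem}
\begin{proof}
Partition the vertices into classes. The two endpoints of a port form a class, and any other vertex is a class by itself. Write $U(v)$, $U(w)$ for the classes of $v$, $w$. Choose a number $\xi_U$ for each class and a number $\xi_g$ for each group made of ports. We take all these numbers in $(0,\tau/8)$, linearly independent over $\mathbb Q$, and tending to $0$. Put
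$$r_v:=\xi_{U(v)},\qquad r_w:=\begin{cases}\xi_g-\xi_{U(w)}&\text{if $w$ lies on a port belonging to }g,\\-\xi_{U(w)}&\text{if $w$ lies on no port.}\end{cases}$$
If $vw$ is a port in $g$, then $r_v+r_w=\xi_g$. For any other pair we have $U(v)\neq U(w)$, and $r_v+r_w$ is $\xi_{U(v)}-\xi_{U(w)}$ plus at most one $\xi_g$. A class contains at most one vertex from each of $V_2$ and $V_3$. By independence, this sum therefore determines $(v,w)$ and differs from every $\xi_g$. Hence the edges of a group $g$ have a common sum $r_g'$, and
\begin{equation}\label{E-sums}
r_v+r_w=r_g'\iff vw\in g.
\end{equation}
Each of the families $(r_v)$, $(r_w)$, $(r'_g)$ consists of distinct nonzero numbers and tends to $0$. So every member is isolated in its family. The difference $r_v-r_w$ determines the unordered pair of classes $U(v),U(w)$, and at most one edge has a given pair of classes.

Consider the function $(x,y)\mapsto x-r_{v_*}-y$ on the compact set $(\{r_g'\}_g\cup\{0\})\times(\{r_w\}_w\cup\{0\})$. It has no zero with $y=0$, because the coefficients of the $\xi_U$ add up to $0$ in $x$ and to $1$ in $r_{v_*}$. It has no zero with $x=0$ either, because $r_{v_*}+r_w\neq0$. By \eqref{E-sums}, its only zeros are the two isolated points given by the edges at $v_*$. At all other points its modulus is at least some $c_0>0$.

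Choose $0<\rho<\min\{c_0,\tau\}/2$ such that $r'_{g_0}+\rho$ is not of the form $r_v+r_w$. Put $r_{g_0}:=r'_{g_0}+\rho$, and $r_g:=r_g'$ for $g\neq g_0$. If $\rho$ is small enough, then (1), (2) and (4) hold. For $v\neq v_*$, property (3) follows from \eqref{E-sums} and the choice of $\rho$. For the two triples given by the edges at $v_*$, the expression in (3) is $\rho^2-\rho^2=0$. For every other triple with $v=v_*$ it is at least $(c_0-\rho)^2-\rho^2>0$.
\end{proof}

We now place the graph in the plane. We call the second coordinate of a point its \emph{height}. Put
$$\kappa:=\frac{\lambda_1+\lambda_2}{\lambda_2}>1,\qquad\sigma:=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}=\frac{\lambda_1}\kappa,\qquad\chi:=1-2\lambda_3>0,\qquad\gamma:=1-\lambda_1.$$
Choose $h>0$, and then $\varepsilon>0$, such that
\begin{gather}
\sigma(2\kappa^2h)^2<\chi a_0,\label{E-h}\\
\varepsilon<\min\big\{\lambda_3(1-\lambda_3)(1-1/\kappa)^2h^2,\ (1-2\lambda_1)a_0,\ (1-2\lambda_2)a_0,\ 2\lambda_3a_0\big\}.\label{E-eps}
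\end{gather}
Finally apply Lemma \ref{L-labels} with a small $\tau$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\tau$, uniformly in $a\in I$ and in all points involved. We impose finitely many smallness conditions on $\tau$, none of which involves $\Gamma$.

We define
\begin{gather*}
p_g:=\lambda_1\gamma\rho^2\mathbf 1_{g=g_1},\qquad p_v:=\lambda_1\gamma\rho^2\mathbf 1_{v=v_*},\qquad O:=(0,h),\\
x_g:=(r_g,0),\qquad x_v:=(0,\kappa h)+\frac{r_v}{\lambda_2}(\gamma,\sqrt\gamma),\qquad x_w:=(0,h)+\frac{r_w}{\lambda_3}(\gamma,-\sqrt\gamma).
\end{gather*}
The weighted mean of these three points is
\begin{equation}\label{E-mean}
\lambda_1x_g+\lambda_2x_v+\lambda_3x_w=O+\big(\lambda_1r_g+\gamma(r_v+r_w),\ \sqrt\gamma\,(r_v-r_w)\big).
\end{equation}
For an edge $e=vw\in g$ we call this point $z_e$. The points $z_e$ are distinct by Lemma \ref{L-labels} (1), and they have height $h+o(1)$. The first coordinate of $z_e$ is $r_g$ if $e\neq e_0$, and is $r_{g_0}-\gamma\rho$ if $e=e_0$.

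Next we build the part of $\mu_2$ that responds to the penalty. For $x\in\R^2$ let
\begin{equation}\label{E-alpha}
\alpha(x):=\frac1\chi\inf_g\big\{\sigma|x-x_g|^2+p_g\big\},
\end{equation}
and put
$$P_j:=\{x=(r_{g_j},\eta):\eta\geq2\kappa h,\ \alpha(x)\leq a_1\}\quad(j=1,2),\qquad P:=\{z_e\}_e\cup P_1\cup P_2.$$
Mass placed at $x\in P$ will be transported when $a>\alpha(x)$ and destroyed when $a<\alpha(x)$. As $a$ grows, the segment $P_j$ will thus use up the capacity of $g_j$. The points $z_e$ are included in $P$ so that they belong to $K$.

For $x\in P$, let $g(x)$ be the group containing $e$ if $x=z_e$, and let $g(x):=g_j$ if $x\in P_j$. We claim that the infimum in \eqref{E-alpha} is attained at $g(x)$ and nowhere else. Only the first coordinate of $x$ matters for this. If $g(x)\neq g_0,g_1$, the claim holds because the $r_g$ are distinct. Otherwise, after subtracting the common vertical term, the value at $g(x)$ is at most $\rho^2$. By Lemma \ref{L-labels} (4), every other value is at least $\sigma(\sqrt\rho-\rho)^2$, which is larger for small $\tau$. This proves the claim.

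We define
$$\zeta(x):=\frac{\lambda_1x_{g(x)}+\lambda_2x}{\lambda_1+\lambda_2}\qquad(x\in P).$$
This map divides heights by $\kappa$. By \eqref{E-h}, the following hold for small $\tau$.
\begin{itemize}
\item We have $\alpha(z_e)<a_0$ for every edge $e$.
\item On $P_j$ we have $\alpha=(\sigma\eta^2+p_{g_j})/\chi$. So $P_j$ is a segment, which $\alpha$ maps homeomorphically onto an interval containing $I$.
\item If $x\in P_j$ and $\alpha(x)\geq a_0$, then $x$ has height at least $2\kappa^2h$, and so $\zeta(x)\in P_j$.
\end{itemize}
Let $\nu$ be a finite measure on $P$ that gives mass $2^{-n}$ to $z_e$ for each edge $e$ of level $n$. We require its restriction to $P_j$ to be nonatomic, to have support $P_j$, and to satisfy
\begin{equation}\label{E-sensor}
\nu\big(\{x\in P_j:a_0\leq\alpha(x)<a\}\big)=2^{-j}\big(1-s(a)^j\big)\qquad(a\in I,\ j=1,2).
\end{equation}
This is possible because the right side is continuous and strictly increasing in $a$, and vanishes at $a_0$. Let $\nu^a$ be the restriction of $\nu$ to $\{\alpha<a\}$. Writing $n(v)$, $n(w)$ for the levels, we define
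\begin{gather*}
\mu_1^t:=\sum_g\Big(\cpc_t(g)+\nu^{a_0}\big(\{x:g(x)=g\}\big)\Big)\delta_{x_g},\\
\mu_2:=\sum_{v\in V_2}2^{-n(v)}\delta_{x_v}+\nu,\qquad\mu_3:=\sum_{w\in V_3}2^{-n(w)}\delta_{x_w}+\zeta_\sharp\nu^{a_0}.
\end{gather*}
These finite measures are concentrated on the bounded Borel sets
$$S_1:=\{x_g\}_g,\qquad S_2:=\{x_v\}_v\cup P,\qquad S_3:=\{x_w\}_w\cup\zeta(P).$$
Both unions are disjoint for small $\tau$. Indeed, the $x_v$ have height $\kappa h+o(1)$, while points of $P$ have height $h+o(1)$ or at least $2\kappa h$. Similarly,
\begin{equation}\label{E-heights}
\begin{gathered}
\text{the $x_w$ and the $z_e$ have height $h+o(1)$,}\\
\text{while points of $\zeta(P)$ have height $h/\kappa+o(1)$ or at least $2h$.}
\end{gathered}
\end{equation}

For $a\in I$ we define potentials, which do not depend on $t$, by
\begin{align*}
\lambda_1u_1(x_g)&:=\lambda_1a-p_g,\\
\lambda_2u_2(x_v)&:=\lambda_2|O-x_v|^2+\lambda_1h^2-(\lambda_1-\lambda_3)a-2\gamma r_v^2-\varepsilon+p_v,\\
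\lambda_2u_2(x)&:=\lambda_2a-\chi\,(a-\alpha(x))_+&&(x\in P),\\
\lambda_3u_3(x_w)&:=\lambda_3|O-x_w|^2-\lambda_3a-2\gamma r_w^2+\varepsilon,\\
\lambda_3u_3(x)&:=-\lambda_3a&&(x\in\zeta(P)).
\end{align*}
Since $\lambda_2(\kappa-1)^2+\lambda_1=\sigma\kappa^2$, we have
\begin{equation}\label{E-asym}
\lambda_2u_2(x_v)=\sigma\kappa^2h^2-(\lambda_1-\lambda_3)a-\varepsilon+o(1),\qquad\lambda_3u_3(x_w)=-\lambda_3a+\varepsilon+o(1).
\end{equation}
By \eqref{E-h} and \eqref{E-eps}, for small $\tau$ we get $u_i\leq a$ on $S_i$, and within these sets
\begin{equation}\label{E-strict}
\{u_1<a\}=\{x_{g_1}\},\quad\{u_2<a\}=\{x_v\}_v\cup\{x\in P:\alpha(x)<a\},\quad\{u_3<a\}=S_3.
\end{equation}

\begin{lem}\label{L-contact}
If $\tau$ is small enough, then for every $a\in I$ the function $R$ of Lemma \ref{L-slack} is nonnegative. It vanishes exactly at the following points:
\begin{enumerate}
\item[(i)] $(z_e,x_g,x_v,x_w)$, where $e=vw$ is an edge in the group $g$;
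\item[(ii)] $(\zeta(x),x_{g(x)},x,x')$, where $x\in P$, $\alpha(x)\leq a$ and $x'\in\{\zeta(x),*\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $R=R'+R''$, where
$$R':=\sum_{i=1}^2\lambda_i\big(c(z,x_i)-u_i(x_i)\big)+\lambda_3a,\qquad
R''=\begin{cases}0&\text{if }x_3=*,\\ \lambda_3|z-x_3|^2&\text{if }x_3\in\zeta(P),\\ \lambda_3|z-x_3|^2-\varepsilon+o(1)&\text{if }x_3=x_w.\end{cases}$$

\emph{Case 1: $x_1=*$ or $x_2=*$.} The quantity $c(z,x_i)-u_i(x_i)$ is always at least $-a$, and it equals $a$ when $x_i=*$. So $R'\geq(1-2\lambda_2)a$ if $x_1=*$, and $R'\geq(1-2\lambda_1)a$ if $x_2=*$. By \eqref{E-eps}, $R>0$.

In the remaining cases $x_1=x_g$ and $x_2\in S_2$. With $z':=(\lambda_1x_g+\lambda_2x_2)/(\lambda_1+\lambda_2)$, we have
\begin{equation}\label{E-Rprime}
R'=(1-\lambda_3)|z-z'|^2+\sigma|x_g-x_2|^2+p_g-(\lambda_1-\lambda_3)a-\lambda_2u_2(x_2).
\end{equation}

\emph{Case 2: $x_2=x\in P$.} Here \eqref{E-Rprime} becomes
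$$R'=(1-\lambda_3)|z-z'|^2+\Big[\sigma|x_g-x|^2+p_g-\chi\min\{a,\alpha(x)\}\Big].$$
The bracket is nonnegative, and it vanishes exactly when $g=g(x)$ and $\alpha(x)\leq a$. In that event $z'=\zeta(x)$. So for $x_3\in\zeta(P)\cup\{*\}$ we get $R\geq0$, with equality exactly at the points (ii). Suppose instead that $x_3=x_w$. The point $z'$ has the same height as $\zeta(x)$, so \eqref{E-heights} and \eqref{E-eps} give
\begin{align*}
R&\geq\lambda_3(1-\lambda_3)|z'-x_w|^2-\varepsilon+o(1)\\
&\geq\lambda_3(1-\lambda_3)(1-1/\kappa)^2h^2-\varepsilon+o(1)>0.
\end{align*}

\emph{Case 3: $x_2=x_v$ and $x_3\in\zeta(P)\cup\{*\}$.} We have $|x_g-x_v|^2=\kappa^2h^2+o(1)$. By \eqref{E-asym} and \eqref{E-Rprime}, $R\geq R'\geq\varepsilon+o(1)>0$.

\emph{Case 4: $x_2=x_v$ and $x_3=x_w$.} Put $A:=r_v+r_w$ and $D:=r_v-r_w$, and let $\bar z$ be the point \eqref{E-mean}. As a function of $z$, $R$ is $|z-\bar z|^2$ plus a constant. The definitions of the potentials give
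$$R(O,x_g,x_v,x_w)=\lambda_1r_g^2+\gamma(A^2+D^2)+p_g-p_v,$$
while $|O-\bar z|^2=(\lambda_1r_g+\gamma A)^2+\gamma D^2$. Since $\lambda_1+\gamma=1$, it follows that
$$R=|z-\bar z|^2+\lambda_1\gamma\Big[(r_g-r_v-r_w)^2+\rho^2\mathbf 1_{g=g_1}-\rho^2\mathbf 1_{v=v_*}\Big].$$
By Lemma \ref{L-labels} (3), $R\geq0$ with equality exactly at the points (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-main}]
Fix $\tau$ small enough for all the statements above. The measures $\mu_2,\mu_3$ do not depend on $\Gamma$. Every group contains an edge $e$, and $\nu^{a_0}(\{z_e\})>0$. So every $x_g$ is an atom of $\mu_1^t$, and the support of $\mu_1^t$ is the countable compact set $K_1:=S_1\cup\{(0,0)\}$. The Lipschitz bound is \eqref{E-Lip}.

Fix $(t,a)$ and let $\pi$ be a calibrated plan. By Lemma \ref{L-contact},
\begin{equation}\label{E-plan}
\pi=\sum_g\sum_{e=vw\in g}\varphi(e)\,\delta_{(z_e,x_g,x_v,x_w)}+\pi',
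\end{equation}
where $\varphi\geq0$ and $\pi'$ is concentrated on the points (ii). By \eqref{E-strict}, $\pi$ uses all the mass at every $x_v$ and every $x_w$. So $\varphi$ is a loading. The $x_2$-marginal of $\pi'$ is at most $\nu$, is concentrated on $\{\alpha\leq a\}$, and equals $\nu$ on $\{\alpha<a\}$. As $\nu(\{\alpha=a\})=0$, this marginal is $\nu^a$. Therefore
\begin{equation}\label{E-bary}
\pi_0=\sum_e\varphi(e)\delta_{z_e}+\zeta_\sharp\nu^a,
\end{equation}
and $\pi_1(\{x_g\})=\varphi(g)+\nu^a(\{x:g(x)=g\})$. By \eqref{E-sensor},
\begin{equation}\label{E-residual}
(\mu_1^t-\pi_1)(\{x_g\})=\begin{cases}2^{-j}s(a)^j-\varphi(g_j)&\text{if }g=g_j,\ j=1,2,\\ \cpc_t(g)-\varphi(g)&\text{otherwise.}\end{cases}
\end{equation}
These numbers are nonnegative, and the one for $g_1$ is zero by \eqref{E-strict}. So $\varphi$ satisfies \eqref{E-system}.

Conversely, let $\varphi$ be a loading that satisfies \eqref{E-system}. Define $\pi$ by \eqref{E-plan}, where $\pi'$ is the image of $\nu^a$ under $x\mapsto(\zeta(x),x_{g(x)},x,x')$, with $x'=\zeta(x)$ if $\alpha(x)<a_0$ and $x'=*$ otherwise. Then $\pi_3=\mu_3$, $\mu_2-\pi_2=\nu-\nu^a$, and \eqref{E-residual} holds. So $\pi$ is a calibrated plan. Such a loading exists by Lemma \ref{L-loadings}, because $\Gamma(t,a)\neq\emptyset$.

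By Lemma \ref{L-slack}, the minimizers of $J$ on $\cM(\R^2)$ are exactly the measures \eqref{E-bary} with $\varphi$ a loading that satisfies \eqref{E-system}. All of them are supported in $K$. Indeed, each $z_e$ is an atom of $\mu_2$, we have $\zeta_\sharp\nu^{a_0}\leq\mu_3$, and $\zeta_\sharp(\nu^a-\nu^{a_0})$ is concentrated on $P_1\cup P_2\subset\supp(\mu_2)$. Hence they are also exactly the solutions of $(B)$.

For $j\geq1$ and $y\in[0,1]$ put
$$\Lambda_j(y):=\sum_{n\geq j}2^{-n}\Big(y\sum_{e\text{ even in }Z_{j,n}}\delta_{z_e}+(1-y)\sum_{e\text{ odd in }Z_{j,n}}\delta_{z_e}\Big),$$
and define
$$\omega(a):=\zeta_\sharp\nu^a+\Lambda_1(s(a))+\Lambda_2(s(a)^2),\qquad\Lambda(x):=\sum_{j\geq1}\Lambda_{j+2}(x_j).$$
These maps do not depend on $\Gamma$. Part (2) now follows from \eqref{E-loading}, \eqref{E-bary} and Lemma \ref{L-loadings}.

The series for $\Lambda$ converges uniformly in total variation, so $\Lambda$ is affine and continuous. The continuity of $\omega$ follows from \eqref{E-sensor}. Let $z_j:=z_e$, where $e$ is an even edge of $Z_{j+2,j+2}$. The points $z_e$ are distinct and, by \eqref{E-heights}, lie outside $\zeta(P)$. This gives part (1).
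\end{proof}

\begin{proof}[Proof of Corollary \ref{C-main}]
In (1), (2) and (4) we take $T$ to be a single point.

(1) Take $\Gamma(a):=\{f(a)\}$.

(2) Write $F=\bigcup_{j\geq1}F_j$ with each $F_j$ closed, and take $\Gamma(a):=\prod_j[0,\mathbf 1_{F_j}(a)]$. This map is admissible, and $\Lambda$ is injective by Theorem \ref{T-main} (1).

(3) Let $x^n:=(1/n,0,0,\dots)$, $\beta^n:=\omega(a)+\Lambda(x^n)$ and $\beta:=\omega(a)+\Lambda(0)$. Then $\W(\beta^n,\beta)>0$. Choose $t_n$ strictly decreasing to $0$ with $n\,\varpi(2t_n)<\W(\beta^n,\beta)$. Apply Theorem \ref{T-main} to $T:=\{0\}\cup\{t_n\}_n\subset\R$, with $\Gamma(t_n,\cdot):=\{x^n\}$ and $\Gamma(0,\cdot):=\{0\}$. Since $|\mu_1^{t_n}-\mu_1^0|\leq2t_n$, the measures $\mu_1^{t_n}$ and $\mu_1^0$ have the required properties.

(4) Countably many continuous affine functions with values in $[0,1]$ separate the points of such a set. They map it affinely and homeomorphically onto a compact convex subset of $Q$. Take $\Gamma$ constant with this value.
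\end{proof}

\begin{remark}
1) Problem $(B)$ depends only on the metric space $K$ and the measures on it, so the same examples work in $\R^d$ for every $d\geq2$. Repeating one of the measures and splitting its weight gives examples for every $k\geq3$.

2) Our measures consist of infinitely many atoms together with parts on two lines. Theorem \ref{T-main} makes no claim about absolutely continuous or finitely supported data, nor about three weights one of which is at least $1/2$.
\end{remark}

\section{Barycenters of two measures and barycenters on the line}
In this section $k=2$ or $X=\R$, and $K\subset X$ is compact. A \emph{configuration} on $K$ is a tuple $C=(C_0,C_1,\dots,C_k)$ of measures in $\cM(K)$ with equal masses. For $\bmu\in\cM(K)^k$ we put
$$\cT(C):=\sum_{i=1}^k\lambda_ib^2W_2^2(C_i,C_0),\qquad\cN_\bmu(C):=\sum_{i=1}^k\lambda_i|C_i-\mu_i|,\qquad\cE_{a,\bmu}:=\cT+a\,\cN_\bmu.$$
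For $\beta\in\cM(K)$ we have
\begin{equation}\label{E-config}
J(\beta)=\min\{\cE_{a,\bmu}(C):C_0=\beta\}.
\end{equation}
The inequality $\leq$ follows from the definition of $\W$. For the reverse inequality, take optimal pairs $\widetilde\mu_i\leq\mu_i$, $\widetilde\beta_i\leq\beta$ from Proposition \ref{P-sub} and put $C_i:=\widetilde\mu_i+\beta-\widetilde\beta_i$.

We will use repeatedly that, for a convex function $\phi:\R\to\R$,
\begin{equation}\label{E-between}
\phi(A'+s)+\phi(A-s)\leq\phi(A')+\phi(A)\quad\text{whenever $s$ lies between $0$ and $A-A'$.}
\end{equation}
On a finite set we identify measures with functions.

\begin{lem}\label{L-moves}
Let $K$ be finite and let $C,C'$ be configurations on $K$. There is a finite decomposition $C-C'=\sum_jm_je^j$, with $m_j>0$ and $e^j=(e^j_0,\dots,e^j_k)$, such that:
\begin{enumerate}
\item each $e^j_i(x)$ is either $0$ or the sign of $C_i(x)-C'_i(x)$;
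\item for every $\theta\in\prod_j[0,m_j]$, the tuple $C^\theta:=C'+\sum_j\theta_je^j$ is a configuration, and
$$\cT(C^\theta)+\cT(C^{m-\theta})\leq\cT(C)+\cT(C').$$
\end{enumerate}
\end{lem}
\begin{proof}
Suppose first that $k=2$. Form a network from a node $\infty$ and four copies $K^1,\dots,K^4$ of $K$. Its arcs are all arcs $\infty\to K^1$, $K^1\to K^2$, $K^3\to K^4$ and $K^4\to\infty$, together with the arcs joining each point of $K^2$ to its copy in $K^3$. Arcs $K^1\to K^2$ cost $\lambda_1b^2$ times the squared distance, arcs $K^3\to K^4$ cost $\lambda_2b^2$ times the squared distance, and the others cost nothing.

A nonnegative circulation determines a configuration: read $C_1$, $C_0$, $C_2$ on the arcs $\infty\to K^1$, $K^2\to K^3$, $K^4\to\infty$ respectively. The cost of the circulation is at least the value of $\cT$ at this configuration. Using optimal couplings, represent $C$ and $C'$ by circulations $f$ and $f'$ of costs $\cT(C)$ and $\cT(C')$.

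Orient each arc according to the sign of $f-f'$ and remove directed simple cycles one at a time. This writes $f-f'=\sum_jm_jf^j$, where $m_j>0$ and $f^j$ is a circulation whose value on each arc is $0$ or the sign of $f-f'$. Let $e^j$ be the tuple read from $f^j$. The circulations $f'+\sum_j\theta_jf^j$ and $f'+\sum_j(m_j-\theta_j)f^j$ are nonnegative and add up to $f+f'$. This proves the lemma for $k=2$.

Now let $K\subset\R$. Let $F_i,F_i'$ be the distribution functions of $C_i,C_i'$, and put $D_i:=F_i-F_i'$ for $0\leq i\leq k$. Let $r_0<\dots<r_N$ be all the values taken by these functions; $0$ is among them. Put
$$m_j:=r_j-r_{j-1},\qquad e^j_i(x):=\mathbf 1_{D_i(x)\geq r_j}-\mathbf 1_{D_i(x-)\geq r_j}\qquad(1\leq j\leq N).$$
Then $\sum_jm_je^j=C-C'$ and (1) holds. In particular $C^\theta_i\geq0$. The distribution function of $C_i^\theta$ is $F_i'+\psi\circ D_i$, where $\psi(0)=0$ and $\psi$ has slope $\theta_j/m_j$ on $[r_{j-1},r_j]$. That of $C_i^{m-\theta}$ is $F_i-\psi\circ D_i$. Since $D_i(+\infty)$ is independent of $i$, the measures $C_i^\theta$ have equal masses.

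If two measures of equal mass have distribution functions $F$ and $G$, their monotone coupling is optimal and gives mass $(F(x)-G(y))_+$ to $(-\infty,x]\times(y,\infty)$. By Fubini's theorem, their squared Wasserstein distance is
$$2\iint_{x<y}\Big[(F(x)-G(y))_++(G(x)-F(y))_+\Big]\,dx\,dy.$$
The function $\psi$ is nondecreasing and $1$-Lipschitz. So $\psi(D_i(x))-\psi(D_{i'}(y))$ lies between $0$ and $D_i(x)-D_{i'}(y)$ for all $i,i',x,y$. Applying \eqref{E-between} to the positive parts under the integral gives (2).
\end{proof}

\begin{lem}\label{L-exchange}
Let $C,C'$ be configurations on the compact set $K$, let $z\in K$, and let $\bmu,\bmu'\in\cM(K)^k$. Assume one of the following:
\begin{enumerate}
\item[(a)] $a=a'$ and $\Delta=\sum_i|\mu_i-\mu_i'|$;
\item[(b)] $a\leq a'$, $\bmu=\bmu'$, all $q\lambda_i$ are positive integers, and $\Delta=q\big(\cN_\bmu(C)-\cN_\bmu(C')\big)_+$.
\end{enumerate}
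Then there are configurations $\widehat C,\widehat C'$ on $K$ such that
\begin{gather*}
\cE_{a,\bmu}(\widehat C)+\cE_{a',\bmu'}(\widehat C')\leq\cE_{a,\bmu}(C)+\cE_{a',\bmu'}(C'),\\
\widehat C'_0(\{z\})\geq C_0(\{z\})-\Delta,\qquad\widehat C_0(\{z\})\geq C'_0(\{z\})-\Delta.
\end{gather*}
\end{lem}
\begin{proof}
First let $K$ be finite. We take $\widehat C':=C^\theta$ and $\widehat C:=C^{m-\theta}$ from Lemma \ref{L-moves}. Every entry of $C^\theta-C$ and of $C^{m-\theta}-C'$ has modulus at most $\sum_j(m_j-\theta_j)$. So it suffices to find $\theta$ with
\begin{equation}\label{E-goal}
\sum_j(m_j-\theta_j)\leq\Delta,\qquad a'\cN_{\bmu'}(C^\theta)+a\,\cN_\bmu(C^{m-\theta})\leq a'\cN_{\bmu'}(C')+a\,\cN_\bmu(C).
\end{equation}

Assume (a). For $i\geq1$ and $x\in K$, put $d_{i,x}:=C_i(x)-C_i'(x)$ and $\epsilon_{i,x}:=\mu_i(x)-\mu_i'(x)$. The numbers $m_j$ with $e^j_i(x)\neq0$ add up to $|d_{i,x}|$. We can therefore choose $c_j^{i,x}\in[0,m_j]$, equal to $0$ when $e^j_i(x)=0$, with $\sum_jc_j^{i,x}=\min\{|d_{i,x}|,|\epsilon_{i,x}|\}$. Put $\theta_j:=m_j-\max_{i,x}c_j^{i,x}$. The first inequality in \eqref{E-goal} follows. The number $s:=\sum_j\theta_je^j_i(x)$ is zero or has the sign of $d_{i,x}$, and $|s|\leq(|d_{i,x}|-|\epsilon_{i,x}|)_+$. So $s$ lies between $0$ and $d_{i,x}-\epsilon_{i,x}$. Apply \eqref{E-between} with $\phi=|\cdot|$, $A=C_i(x)-\mu_i(x)$ and $A'=C_i'(x)-\mu_i'(x)$. Multiplying by $\lambda_i$ and summing over $i$ and $x$ gives the second inequality.

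Assume (b). The function $\Phi(\theta):=\cN_\bmu(C^\theta)$ is convex and piecewise affine. By Lemma \ref{L-moves} (1) and \eqref{E-between}, it satisfies $\Phi(\theta)+\Phi(m-\theta)\leq\Phi(0)+\Phi(m)$. Choose $\theta$ maximizing $\sum_j\theta_j$ subject to $\Phi(\theta)\leq\Phi(0)$. Since $a'\geq a$, the second inequality in \eqref{E-goal} holds. If $\theta=m$, so does the first.

Suppose $\theta\neq m$. By maximality, $\Phi(\theta)=\Phi(0)$, and the right partial derivative $\partial_j^+\Phi(\theta)$ is positive whenever $\theta_j<m_j$. This derivative is an integer combination of the weights, so it is at least $1/q$. For fixed $(i,x)$ the nonzero numbers $e^j_i(x)$ have the same sign. Hence the one-sided derivative of $\Phi$ is additive on nonnegative directions, and convexity gives
$$\Phi(m)-\Phi(0)=\Phi(m)-\Phi(\theta)\geq\sum_{j:\,\theta_j<m_j}(m_j-\theta_j)\,\partial_j^+\Phi(\theta)\geq\frac1q\sum_j(m_j-\theta_j).$$
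This proves \eqref{E-goal}.

Now let $K$ be compact. Choose Borel maps $p_n:K\to K$ with finite range that fix $z$ and move every point by at most $1/n$. Let $C^n,C'^n,\bmu^n,\bmu'^n$ be the images of $C,C',\bmu,\bmu'$ under $p_n$. For weak convergence, $\cT$ is continuous and $(\bmu,C)\mapsto\cN_\bmu(C)$ is lower semicontinuous. Taking images does not increase the total variation norm. Hence $\cT(C^n)\to\cT(C)$ and $\cN_{\bmu^n}(C^n)\to\cN_\bmu(C)$, and likewise for the primed objects. The corresponding numbers $\Delta_n$ satisfy $\limsup_n\Delta_n\leq\Delta$.

The finite case gives configurations $\widehat C^n,\widehat C'^n$ with sum $C^n+C'^n$. Along a subsequence they converge weakly to configurations $\widehat C,\widehat C'$. The inequality for $\cE$ passes to the limit by lower semicontinuity. The other two inequalities pass to the limit because $p_n$ does not decrease the mass of $\{z\}$, and the mass of a closed set is weakly upper semicontinuous.
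\end{proof}

\begin{proof}[Proof of Theorem \ref{T-tame}]
The maximum defining $M_z$ is attained, by Lemma \ref{L-Berge} and the upper semicontinuity of $\beta\mapsto\beta(\{z\})$. By \eqref{E-config}, for each $(a,\bmu)$ we can choose a minimizer $C(a,\bmu)$ of $\cE_{a,\bmu}$ whose zeroth component gives mass $M_z(a,\bmu)$ to $z$.

Apply Lemma \ref{L-exchange}, in either case, to $C=C(a,\bmu)$ and $C'=C(a',\bmu')$. The inequality for $\cE$ forces $\widehat C$ to minimize $\cE_{a,\bmu}$ and $\widehat C'$ to minimize $\cE_{a',\bmu'}$. So $\widehat C_0\in BC^a(\bmu)$ and $\widehat C_0'\in BC^{a'}(\bmu')$, and we obtain
$$|M_z(a,\bmu)-M_z(a',\bmu')|\leq\Delta.$$
In case (a) this is assertion (1).

For (2), put $N(a):=\cN_\bmu(C(a,\bmu))$. Adding the optimality inequalities at $a$ and $a'$ shows that $N$ is nonincreasing. Comparison with the zero configuration gives $0\leq N(a)\leq\sum_i\lambda_i|\mu_i|$. By case (b),
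$$|M_z(a,\bmu)-M_z(a',\bmu)|\leq q\big(N(a)-N(a')\big)\qquad(a<a').$$
Summing over any finite increasing sequence of penalties proves (2).
\end{proof}

\end{document}
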